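\documentclass[journal,draftclsnofoot,onecolumn]{IEEEtran}

\usepackage{amsfonts,amsthm}
\usepackage[cmex10]{amsmath}
\usepackage{cite}

\def\tP{{\tilde{P}}}
\def\hH{{\hat{H}}}
\def\cY{{\mathcal{Y}}}
\def\cV{{\mathcal{V}}}
\def\cK{{\mathcal{K}}}
\def\cG{{\mathcal{G}}}
\def\mbc{{\mathbf{c}}}
\def\mbg{{\mathbf{g}}}
\def\RB{{R_{\mathrm{B}}}}
\def\RP{{R_{\mathrm{perm}}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{A Sharp Cover--Hart Bound for Quantized Hypothesis Testing Under Unknown Invertible Contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Label noise replaces the likelihoods of $M$ hypotheses by unknown mixtures, from which the Bayes rule generally cannot be recovered.  In this paper, we bound the resulting loss for equiprobable hypotheses on a finite alphabet, assuming only that the mixing matrix is invertible.  From the contaminated likelihoods alone we construct a random partition of the observations into at most $M$ cells.  Once each cell is named by the true Bayes decision at one prototype, the expected error is at most $2R^\ast-(R^\ast)^2$, where $R^\ast$ is the uncontaminated Bayes risk.  Up to an additive $\tau$, the construction takes time polynomial in the input length and $1/\tau$.  As a guarantee for such partitions valid for all $M$, this curve cannot be lowered at one point without being raised at another, and the worst-case minimax regret is exactly $1/4$.  If the cells must receive distinct names, the error is at most $3R^\ast$.
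\end{abstract}
\begin{IEEEkeywords}
label noise, linear programming, minimax regret, quantization, signal detection theory
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

When training labels are unreliable, the likelihood learned for each hypothesis is an unknown mixture of the true likelihoods, and in general the mixing cannot be undone.  In this paper, we ask how much detection performance survives.  We consider $M$ equiprobable hypotheses on a finite alphabet and an unknown invertible mixing matrix.  Using only the contaminated likelihoods, we construct a random partition of the alphabet into at most $M$ cells, each with a prototype observation.  If every cell is given the decision that the true Bayes rule takes at its prototype, then the expected error probability is at most
\begin{equation}\label{eqn:CH}
2R^\ast-(R^\ast)^2,
\end{equation}
where $R^\ast$ is the true Bayes risk.  This is the bound of Cover and Hart \cite{CoverHart1967}, in its $M$-independent form, for the nearest neighbor rule with infinitely many correctly labeled examples.  Here it is reached with $M$ decisions, whatever the noise rates and however much the likelihoods overlap.

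For motivation, consider a version of the workforce problems in \cite{WeiVarshney2014}.  A company wishes to sort its employees among a thousand job roles using data on their skills.  The recorded roles are wrong at unknown rates, and some roles are so alike that no employee profile is exclusive to them.  The company can still form a thousand groups and show one profile per group to an expert.  We prove that the groups can be chosen so that this procedure has at most twice the error, averaged over roles, of having the expert examine every employee.

The closest earlier work is that of Wei and Varshney \cite{WeiVarshney2014}.  For two hypotheses, they drop the irreducibility assumption of \cite{Scott2013}, describe the models consistent with the data, and minimize the worst-case risk by enumerating the vertices of a polygon.  They leave open the criterion of worst-case deviation from the true Bayes risk, and they note that their method becomes difficult with more hypotheses.  We address both points for rules that are named after the partition is fixed, as formalized in Section~\ref{sec:prob}.  Rather than describing the feasible models, Section~\ref{sec:theory} constructs one quantizer that serves all distributions in a linear space.  Section~\ref{sec:robust} derives \eqref{eqn:CH} and a polynomial-time version.  It also treats general alphabets, finite samples, distinct names, and naming without an expert under a margin condition on the noise.  The examples in Section~\ref{sec:examples} show that, as $M\to\infty$, no such partition improves on \eqref{eqn:CH} at $R^\ast=1/2,2/3,3/4,\dots$, and that an improvement at any other value forces a loss elsewhere.

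In the wider literature on multiclass label noise, the Bayes rule is recovered under conditions that make the mixing matrix identifiable, such as joint irreducibility \cite{KatzSamuels2019}, anchor regions \cite{BonnetGuerrini2026}, or sufficient scattering \cite{Li2021}.  Without conditions of this kind, it is identified in general only for two equiprobable hypotheses \cite{Menon2015,BakshiMaity2023}.  The determinant criterion of \cite{Xu2019} needs only invertibility and finds the true partition when $R^\ast=0$, but no risk bound for $R^\ast>0$ is given there.  Guarantees for ignoring the noise \cite{Zhu2024} require the noisy and clean Bayes rules to agree on most observations.  Our proof borrows two ideas from other areas.  Time reversal of a channel as a near-optimal decoder appears in the work of Barnum and Knill \cite{BarnumKnill2002}.  Answering an adversary with a stationary distribution is due to Hart and Schmeidler \cite{HartSchmeidler1989}, and our use of one online learner per symbol follows Blum and Mansour \cite{BlumMansour2007}.

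\section{Problem Statement}
\label{sec:prob}

An observation $Y$ takes values in a finite set $\cY$ of size $N$ and has distribution $P_j$ under hypothesis $j\in\{1,\dots,M\}$, where $M\geq2$.  A possibly randomized rule $\hH$ decides $j$ with probability $\phi_j(y)$ when $Y=y$.  Its probability of success under hypothesis $j$ and its Bayes risk for equal priors are
\begin{equation}\label{eqn:risk}
A_j(\hH)=\sum_y P_j(y)\phi_j(y),\qquad \RB(\hH)=1-\frac1M\sum_{j=1}^M A_j(\hH).
\end{equation}
The minimum of $\RB(\hH)$ over all rules is $R^\ast$.

The distributions $P_j$ are unknown.  We are given only
\begin{equation}\label{eqn:contam}
\tP_i=\sum_{j=1}^M\pi_{ij}P_j,\qquad i=1,\dots,M,
\end{equation}
where $\Pi=(\pi_{ij})$ is an unknown \emph{invertible} row-stochastic matrix.  Any $(P_1,\dots,P_M,\Pi)$ satisfying these conditions is called a \emph{feasible model}.  For $M=2$ with off-diagonal entries $\pi_0,\pi_1$, invertibility excludes only the case $\pi_0+\pi_1=1$, in which the two contaminated distributions coincide.  The $P_j$ need not be linearly independent or even distinct.  We delete the symbols at which all $\tP_i$ vanish, since all $P_j$ vanish there too.

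Permuting the $P_j$ together with the columns of $\Pi$ preserves \eqref{eqn:contam}.  The contaminated distributions therefore say nothing about the names of the hypotheses, and we separate the grouping of observations from the naming of the groups.  An \emph{$L$-level quantizer} is a map $Q:\cY\to\cY$ with at most $L$ distinct values.  These values are its \emph{prototypes} and their preimages are its \emph{cells}.  We allow $Q$ to be random, independently of the hypothesis and of $Y$, and all error probabilities are averaged over $Q$.  The rule $\hH\circ Q$ applies $\hH$ to $Q(Y)$, so it needs the decisions of $\hH$ only at the prototypes.

A \emph{naming} assigns a hypothesis to each cell.  Let $\RB(Q)$ be the expected risk when each realization of $Q$ receives the naming that is best for the true model.  Thus $\RB(Q)$ is the Bayes risk of the quantized observation, and $\RB(Q)\leq\RB(\hH\circ Q)$ for every $\hH$.  Let $\RP(Q)$ be the same quantity when different cells must receive different names.  We seek an $M$-level quantizer, determined by $\tP_1,\dots,\tP_M$, whose risk is controlled by $R^\ast$ in every feasible model at once.  Its \emph{regret} in a model is $\RB(Q)-R^\ast$.

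\section{Contamination Model Theory}
\label{sec:theory}

Let $\cV\subseteq\mathbb{R}^{\cY}$ be the linear span of $\tP_1,\dots,\tP_M$, let $d\leq M$ be its dimension, and let $\cK$ be the set of probability distributions in $\cV$.  Because $\Pi$ is invertible, every feasible $P_j$ lies in $\cK$.  In this section we construct a $d$-level quantizer that preserves the large probabilities of every member of $\cK$.

We write $f(\cY)=\sum_y f(y)$.  For a positive function $w$ on $\cY$, define
\[
\langle f,g\rangle_w=\sum_y\frac{f(y)g(y)}{w(y)},\qquad \|f\|_w^2=\langle f,f\rangle_w.
\]
Call $\ell:\cY\to[0,1]$ a \emph{profile} if $\ell(\cY)=d$.  The first lemma is the standard bound by leverage scores.

\begin{lemma}\label{lem:leverage}
For every positive $w$ there is a profile $\ell$ such that
\[
f(x)^2\leq \ell(x)\,w(x)\,\|f\|_w^2\qquad\text{for all } f\in\cV,\ x\in\cY.
\]
\end{lemma}
\begin{IEEEproof}
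Let $u_1,\dots,u_d$ be an orthonormal basis of $\cV$ for $\langle\cdot,\cdot\rangle_w$, and put $\ell(x)=\sum_i u_i(x)^2/w(x)$.  The vectors $u_i/\sqrt{w}$ are orthonormal in the Euclidean sense.  Hence $\ell$ is the diagonal of an orthogonal projection of rank $d$ and is a profile.  Expanding $f$ in the basis and applying the Cauchy--Schwarz inequality gives the bound.
\end{IEEEproof}

The next lemma shows that a Markov chain whose transition distributions lie in $\cK$ can be run backward by a $d$-level quantizer.

\begin{lemma}\label{lem:reverse}
For each $x\in\cY$, let $E_x\in\cK$ be positive everywhere.  Let $w$ be the stationary distribution, $w=\sum_x w(x)E_x$.  Then $w$ is positive, and there is a random $d$-level quantizer with
\begin{equation}\label{eqn:reverse}
\Pr(Q(y)=x)=\frac{w(x)E_x(y)}{w(y)}\qquad\text{for all } x,y\in\cY.
\end{equation}
\end{lemma}
\begin{IEEEproof}
As a mixture of the $E_x$, the distribution $w$ is positive.  Consider the polyhedron
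\[
\Bigl\{v\in\mathbb{R}^{\cY}: v\geq0,\ \sum_x v(x)E_x=w\Bigr\}.
\]
It contains $w$, and it is bounded because its equations imply $v(\cY)=1$.  The equations have rank at most $d$, so every vertex has at most $d$ nonzero entries.  Write $w$ as a convex combination of vertices, and draw a vertex $v$ with the corresponding probabilities.  Then, independently for each $y$, set $Q(y)=x$ with probability $v(x)E_x(y)/w(y)$.  These probabilities sum to $1$, and $Q$ takes values in the support of $v$.  Averaging over $v$ gives \eqref{eqn:reverse}.
\end{IEEEproof}

For a random quantizer $Q$ and a profile $\ell$, define
\begin{equation}\label{eqn:cost}
c_x(s,y)=\Pr(Q(y)=x)-2s\,1\{y=x\}+s^2\ell(x).
\end{equation}
Our aim is to make $\sum_y P(y)c_x(s,y)\geq0$ for all $x$, all $P\in\cK$, and all $s\geq0$.  We first achieve this on average, against weights that are announced in advance.

\begin{lemma}\label{lem:response}
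Let $S\subset(0,\infty)$ be finite.  For $x\in\cY$ and $s\in S$, let $g_{x,s}\in\cV$ be non-negative, and suppose that $\sum_s g_{x,s}$ is positive everywhere for each $x$.  Then there are a random $d$-level quantizer and a profile such that
\begin{equation}\label{eqn:response}
\sum_{s\in S}\sum_y g_{x,s}(y)\,c_x(s,y)\geq0\qquad\text{for all } x\in\cY.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Put
\[
Z_x=\sum_s s^2g_{x,s}(\cY),\qquad E_x=\frac1{Z_x}\sum_s s^2g_{x,s},\qquad f_x=\sum_s s\,g_{x,s}.
\]
Each $E_x$ is a positive member of $\cK$.  Take $w$ and $Q$ from Lemma~\ref{lem:reverse}, and take $\ell$ from Lemma~\ref{lem:leverage} for this $w$.  By \eqref{eqn:reverse}, the first term of \eqref{eqn:cost} contributes
\begin{equation}\label{eqn:symmetrize}
\frac{w(x)}{Z_x}\sum_{s,s'}(s')^2\langle g_{x,s},g_{x,s'}\rangle_w
=\frac{w(x)}{Z_x}\sum_{s,s'}\frac{s^2+(s')^2}{2}\langle g_{x,s},g_{x,s'}\rangle_w
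\geq\frac{w(x)}{Z_x}\|f_x\|_w^2
\end{equation}
to \eqref{eqn:response}.  The inequality holds because $(s^2+(s')^2)/2\geq ss'$ and all the inner products are non-negative.  The other two terms contribute $-2f_x(x)+Z_x\ell(x)$.  Finally, by Lemma~\ref{lem:leverage},
\[
\frac{w(x)}{Z_x}\|f_x\|_w^2+Z_x\ell(x)\geq2\sqrt{\ell(x)w(x)}\,\|f_x\|_w\geq2f_x(x).
\]
\end{IEEEproof}

Playing Lemma~\ref{lem:response} repeatedly against online learners removes the need to know the weights.  Below, $\Pr_P$ denotes probability when $Y$ has distribution $P$.

\begin{theorem}\label{thm:quantizer}
There are a random $d$-level quantizer $Q$ and a profile $\ell$ such that
\begin{equation}\label{eqn:pointwise}
P(x)^2\leq\ell(x)\,{\Pr}_P(Q(Y)=x)\qquad\text{for all } P\in\cK,\ x\in\cY.
\end{equation}
Moreover, given a table of rational values $\tP_i(y)$ and an integer $n\geq1$, one can construct, in time polynomial in $n$ and the input length, a random $d$-level quantizer and a profile with
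\begin{equation}\label{eqn:approx}
{\Pr}_P(Q(Y)=x)\geq2sP(x)-s^2\ell(x)-\frac1n\qquad\text{for all } P\in\cK,\ x\in\cY,\ s\in[0,n].
\end{equation}
\end{theorem}
\begin{IEEEproof}
We first establish \eqref{eqn:approx}, for rational or real input, and then pass to a limit.

Let $m=12n^3$ and $S=\{1/m,2/m,\dots,n\}$.  Let $U=\frac1M\sum_i\tP_i$, which is a positive member of $\cK$.  Define the polytope
\[
\cG=\Bigl\{\mbg=(g_s)_{s\in S}:\ g_s\in\cV,\ \ g_s\geq\frac{g_s(\cY)}{m}\,U\geq0,\ \ \sum_s g_s(\cY)=1\Bigr\}.
\]
It lies in the probability simplex of $\mathbb{R}^{S\times\cY}$, so $\|\mbg\|_2\leq1$ on $\cG$.  Its members also satisfy $\sum_s g_s\geq U/m>0$.  Set $B^2=|S|N(n+1)^4$, $\beta=mB^2$, and $T=m\beta$.

We perform rounds $t=1,\dots,T$, each of which produces one vector $\mbc_x^t\in\mathbb{R}^{S\times\cY}$ for every $x$.  In round $t$, let $\mbg_x^t$ be the minimizer over $\cG$ of
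\[
\Phi_x^{t-1}(\mbg)=\sum_{r\leq t-1}\mbc_x^r\cdot\mbg+\frac\beta2\|\mbg\|_2^2 .
\]
Apply Lemma~\ref{lem:response} to the family $(\mbg_x^t)_{x\in\cY}$ to obtain $Q^t$ and $\ell^t$.  Let $\mbc_x^t$ be the corresponding vector \eqref{eqn:cost}, with each entry rounded up to a multiple of $1/m$.  Its entries are at most $(n+1)^2$ in absolute value, so $\|\mbc_x^t\|_2\leq B$.  Rounding up preserves \eqref{eqn:response}, so $\mbc_x^t\cdot\mbg_x^t\geq0$.

These two facts and the strong convexity of $\Phi_x^{t-1}$ give, for every $\mbg\in\cG$,
\[
\Phi_x^t(\mbg)\geq\min_{\cG}\Phi_x^{t-1}+\frac\beta2\|\mbg-\mbg_x^t\|_2^2-B\|\mbg-\mbg_x^t\|_2
\geq\min_{\cG}\Phi_x^{t-1}-\frac{B^2}{2\beta}.
\]
Since $\Phi_x^0\geq0$, it follows that
\begin{equation}\label{eqn:average}
\frac1T\sum_{t=1}^T\mbc_x^t\cdot\mbg\geq-\frac{B^2}{2\beta}-\frac{\beta}{2T}=-\frac1m\qquad\text{for all }\mbg\in\cG.
\end{equation}

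Let $Q$ be $Q^t$ for a uniformly random $t$, let $\ell$ be the average of the $\ell^t$, and let $c_x$ be given by \eqref{eqn:cost} for this pair.  Fix $P\in\cK$ and $s\in S$.  Apply \eqref{eqn:average} with $g_s=(1-1/m)P+U/m$ and all other components zero.  Undoing the rounding costs at most $1/m$, and replacing $g_s$ by $P$ costs at most $2(n+1)^2/m$.  An arbitrary $s\in[0,n]$ can be rounded up to $S$ at a further cost of $2n/m$, because $\partial c_x/\partial s\leq2n$.  Therefore
\[
\sum_y P(y)c_x(s,y)\geq-\frac{2+2(n+1)^2+2n}{m}\geq-\frac1n,
\]
which is \eqref{eqn:approx}.

For the running time, note that $T$ is polynomial in $n$ and $N$.  Owing to the rounding, each $\mbg_x^t$ solves a convex quadratic program whose data have polynomial length, and such programs are solvable exactly in polynomial time \cite{Kozlov1980}.  The stationary distribution solves a rational linear system.  The profile is $\mathbf{b}(x)^TG^{-1}\mathbf{b}(x)/w(x)$, where $\mathbf{b}$ is any rational basis of $\cV$ and $G$ is its Gram matrix for $\langle\cdot,\cdot\rangle_w$.  The decomposition into vertices in Lemma~\ref{lem:reverse} takes polynomial time by the algorithmic form of Carath\'eodory's theorem \cite{GLS1988}.

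It remains to prove \eqref{eqn:pointwise}.  There are finitely many maps $\cY\to\cY$, so the laws of random $d$-level quantizers form a compact set, as do the profiles.  A subsequential limit as $n\to\infty$ satisfies
\[
s^2\ell(x)-2sP(x)+{\Pr}_P(Q(Y)=x)\geq0
\]
for all $P\in\cK$, all $x$, and all $s\geq0$.  The same inequality is trivial for $s<0$.  The discriminant in $s$ is therefore non-positive, which is \eqref{eqn:pointwise}.
\end{IEEEproof}

\section{Contamination-Robust Hypothesis Testing}
\label{sec:robust}

This section turns Theorem~\ref{thm:quantizer} into bounds on risk.  In the main result, $\hH$ may be the true Bayes rule or any imperfect expert.

\begin{theorem}\label{thm:main}
There is a random $M$-level quantizer $Q$, determined by $\tP_1,\dots,\tP_M$, such that for every feasible model and every rule $\hH$,
\begin{equation}\label{eqn:main}
\RB(\hH\circ Q)\leq2\RB(\hH)-\RB(\hH)^2 .
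\end{equation}
In particular,
\begin{equation}\label{eqn:mainBayes}
\RB(Q)\leq2R^\ast-(R^\ast)^2\leq R^\ast+\frac14 .
\end{equation}
For rational input and $\tau>0$, a quantizer satisfying these bounds up to an additive $\tau$ can be constructed in time polynomial in the input length and $1/\tau$.
\end{theorem}
\begin{IEEEproof}
Let $s=1-\RB(\hH)$.  Apply \eqref{eqn:approx} with $P=P_j$, multiply by $\phi_j(x)$, and sum over $j$ and $x$.  Since $\sum_j\phi_j(x)=1$, $\ell(\cY)\leq M$, and $\sum_jA_j(\hH)=Ms$, we obtain
\[
\sum_jA_j(\hH\circ Q)\geq2s\sum_jA_j(\hH)-s^2M-\frac Nn=Ms^2-\frac Nn .
\]
The choice $n=\lceil N/\tau\rceil$ gives the algorithmic claim.  The quantizer in \eqref{eqn:pointwise} satisfies \eqref{eqn:approx} without the term $1/n$, which gives \eqref{eqn:main}.  Taking $\hH$ to be the Bayes rule gives \eqref{eqn:mainBayes}.
\end{IEEEproof}

\begin{remark}[General alphabets]
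On any measurable space, a random partition into at most $M$ cells satisfies \eqref{eqn:mainBayes} up to an arbitrarily small additive term.  To see this, regard $\cV$ as a finite-dimensional subspace of $L^1(U)$, where $U=\frac1M\sum_i\tP_i$.  Approximating a basis by simple functions gives a finite partition whose conditional expectation moves every $f\in\cV$ by at most $\tau\|f\|_1$.  Observing only the part that contains $Y$ preserves \eqref{eqn:contam} and raises $R^\ast$ by at most $\tau$ in every feasible model.  Theorem~\ref{thm:main} then gives \eqref{eqn:mainBayes} up to $2\tau$.
\end{remark}

\begin{remark}[Finite samples]
On a finite alphabet, let $\hat P_i$ be the empirical distribution of $n_{\mathrm{s}}$ independent samples from $\tP_i$.  Suppose that a bound $\kappa$ on the absolute row sums of $\Pi^{-1}$ is known.  Put $\zeta=\kappa\sqrt{\ln(2MN/\delta)/(2n_{\mathrm{s}})}$, and construct $Q$ from the distributions $\tP_i'=(\hat P_i+\zeta)/(1+N\zeta)$.  By Hoeffding's inequality, with probability at least $1-\delta$ every entry of $\Pi^{-1}\hat P$ is within $\zeta$ of the corresponding $P_j(y)$.  The rows of $\Pi^{-1}$ sum to $1$, so on this event the rows of $P'=\Pi^{-1}\tP'$ are distributions with $P_j'\geq P_j/(1+N\zeta)$.  Thus $P'$ is feasible for $\tP'$, and each $P_j'$ is within $N\zeta$ of $P_j$ in total variation.  Hence \eqref{eqn:main} holds up to $3N\zeta$.
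\end{remark}

Theorem~\ref{thm:main} allows two cells to receive the same name.  Forbidding this costs at most a factor $3/2$.

\begin{cor}\label{cor:perm}
Every random $M$-level quantizer satisfies $\RP(Q)\leq\frac32\RB(Q)$.  Hence the quantizer of Theorem~\ref{thm:main} has $\RP(Q)\leq3R^\ast$ in every feasible model.
\end{cor}
\begin{IEEEproof}
Fix a realization of $Q$ and its best naming.  Suppose that $k_j$ cells are named $j$ and that they have total probability $b_j\leq1$ under $P_j$.  If $k_j\geq1$, let the most probable of them keep its name.  The remaining cells receive unused names.  Since $(k_j-1)(k_j-2)\geq0$, we have
\[
b_j\Bigl(\frac32-\frac1{k_j}\Bigr)\leq\frac32-\frac1{k_j}\leq\frac{k_j}2 .
\]
The new probability of success under $j$ is thus at least $b_j/k_j\geq\frac32b_j-\frac12k_j$.  The last expression is also a lower bound when $k_j=0$, since then $b_j=0$.  Summing over $j$ and using $\sum_jk_j\leq M$ proves the claim.
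\end{IEEEproof}

The factor $3/2$ can be removed in a common situation.  Switching labels does not change the marginal distribution of $Y$, so the mixture $\bar P=\frac1M\sum_jP_j$ is known when the training population has equal priors.  Call a rule \emph{balanced} if it takes each decision with probability $1/M$ under $\bar P$.  The following is an existence result, with no claim about running time.

\begin{theorem}\label{thm:balanced}
There is a random $M$-level quantizer $Q$, determined by $\tP_1,\dots,\tP_M$ and $\bar P$, such that
\[
\RP(Q)\leq2\RB(\hH)-\RB(\hH)^2
\]
for every feasible model with mixture $\bar P$ and every balanced rule $\hH$.
\end{theorem}
\begin{IEEEproof}
Let $\omega$ range over pairs consisting of such a model $(P_j^\omega)$ and such a rule $(\phi_j^\omega)$, and let $t_\omega=\sum_jA_j(\hH)$ for that pair.  We need $M(1-\RP(Q))\geq t_\omega^2/M$ for all $\omega$.  By compactness it suffices to treat finitely many $\omega$.  By the minimax theorem it then suffices, for each prior $\mu$ on them, to find a $Q$ satisfying the inequality on average.  We may assume that $Z=\sum_\omega\mu(\omega)t_\omega^2$ is positive.

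Put $w=M\bar P$, which is positive.  Draw $\omega'$ with probability $\mu(\omega')t_{\omega'}^2/Z$, and place each $y$ in cell $k$ with probability $P_k^{\omega'}(y)/w(y)$.  Given $\omega'$, the expected probability of cell $k$ under $P_j^\omega$ is $\langle P_j^\omega,P_k^{\omega'}\rangle_w$.  Because both rules are balanced, the matrix
\[
X_{jk}=\sum_xw(x)\phi_j^\omega(x)\phi_k^{\omega'}(x)
\]
is doubly stochastic, and so is an average of permutation matrices.  The best one-to-one naming therefore has expected total success at least
\[
\sum_{j,k}X_{jk}\langle P_j^\omega,P_k^{\omega'}\rangle_w=\sum_xw(x)\langle E_x^\omega,E_x^{\omega'}\rangle_w,
\qquad E_x^\omega=\sum_j\phi_j^\omega(x)P_j^\omega .
\]
Now average over $\omega$ and $\omega'$ and symmetrize as in \eqref{eqn:symmetrize}.  The result is at least $Z^{-1}\sum_xw(x)\|f_x\|_w^2$, where $f_x=\sum_\omega\mu(\omega)t_\omega E_x^\omega\in\cV$.  Since $\sum_xE_x^\omega(x)=t_\omega$, Lemma~\ref{lem:leverage} and the Cauchy--Schwarz inequality give
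\[
Z^2=\Bigl(\sum_xf_x(x)\Bigr)^2\leq M\sum_xw(x)\|f_x\|_w^2 .
\]
The average is thus at least $Z/M$, as required.
\end{IEEEproof}

No expert is needed if the contaminated labels favor the correct names.  Say that $\Pi$ has \emph{margin} $\gamma\in(0,1]$ if
\begin{equation}\label{eqn:margin}
\sum_j\bigl(\pi_{jj}-\pi_{\sigma(j)j}\bigr)\geq\gamma\,\bigl|\{j:\sigma(j)\neq j\}\bigr|\qquad\text{for every permutation }\sigma.
\end{equation}
This holds, for example, if each diagonal entry exceeds every other entry in its row by $\gamma$.  For $M=2$, a positive margin is exactly the condition $\pi_0+\pi_1<1$ of \cite{Scott2013,WeiVarshney2014}.

\begin{cor}\label{cor:margin}
Let $C_1,\dots,C_M$ be the cells of the quantizer of Theorem~\ref{thm:main}, padded with empty cells if necessary.  Choose a permutation $\sigma$ maximizing $\sum_k\tP_{\sigma(k)}(C_k)$, and decide $\sigma(k)$ on $C_k$.  This rule uses only the contaminated distributions, and its risk is at most $9R^\ast/\gamma$ in every feasible model with margin $\gamma$.
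\end{cor}
\begin{IEEEproof}
Fix the cells, and index them so that the best one-to-one naming calls $C_k$ by $k$.  Let $r$ be the risk of that naming.  By \eqref{eqn:contam}, for every $i$,
\[
-\bigl(1-P_k(C_k)\bigr)\leq\tP_i(C_k)-\pi_{ik}\leq\sum_{j\neq k}P_j(C_k).
\]
The lengths of these intervals sum over $k$ to $2Mr$.  If $\sigma$ moves $b$ indices, then its optimality and \eqref{eqn:margin} give
\[
0\leq\sum_k\bigl(\tP_{\sigma(k)}(C_k)-\tP_k(C_k)\bigr)\leq2Mr-\gamma b .
\]
The risk of the rule is at most $r+b/M\leq(1+2/\gamma)r\leq3r/\gamma$.  Averaging over the cells and applying Corollary~\ref{cor:perm} completes the proof.
\end{IEEEproof}

\section{Extremal Examples}
\label{sec:examples}

In this section we examine the sharpness of the bounds through two examples.  In the first, the observation has $k$ coordinates and the hypothesis essentially affects only one of them.  The contaminated likelihoods do not reveal which one.

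\begin{theorem}\label{thm:converse}
Let $k\geq2$ and $n_1,\dots,n_k\geq2$ be integers, let $M=\sum_in_i$ and $a_i=n_i/M$, and let $0<\eta<1$.  There are contaminated distributions admitting $k$ feasible models, the $i$th of which has Bayes risk within $\eta$ of $1-a_i$, such that every random $L$-level quantizer satisfies
\begin{equation}\label{eqn:converse}
\sum_{i=1}^k\frac{1-R_i(Q)-\eta}{a_i}\leq1+L\sum_{i<i'}\frac1{n_in_{i'}} .
\end{equation}
Here $R_i(Q)$ denotes $\RB(Q)$ in model $i$.
\end{theorem}
\begin{IEEEproof}
Let $\cY=\prod_i\{1,\dots,n_i\}$, and let $U$ now be uniform on $\cY$.  Let $U_{iv}$ be uniform on the slab $B_{iv}=\{y:y_i=v\}$.  There are $M$ slabs and $|\cY|\geq M$, so some space $\cV\subseteq\mathbb{R}^{\cY}$ of dimension $M$ contains all the $U_{iv}$.  Let $\cV_0=\{f\in\cV:f(\cY)=0\}$.

To define model $i$, let $F_1,\dots,F_M$ run cyclically through $U_{i1},\dots,U_{in_i}$.  Choose positive weights with $\sum_j\lambda_jF_j=U$, taking $\lambda_j=1/M$ if $n_i$ divides $M$.  Choose affinely independent $z_1,\dots,z_M\in\cV_0$ with $\sum_j\lambda_jz_j=0$, small enough that $U+z_j\geq0$.  Set
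\[
P_j=(1-\theta)F_j+\theta(U+z_j).
\]
The determinant of these vectors in a basis of $\cV$ is a polynomial in $\theta$ that is nonzero at $\theta=1$.  We may therefore fix $\theta\in(0,\eta]$ for which they form a basis.  As $U=\sum_j\lambda_jP_j$, their convex hull contains a neighborhood of $U$ in $U+\cV_0$.  Now take $\tP_1,\dots,\tP_M$ to be affinely independent points of $U+\cV_0$ that lie in all $k$ of these neighborhoods.  They form a basis of $\cV$ and are mixtures of the $P_j$ in every model, so all $k$ models are feasible.

Replacing $P_j$ by $F_j$ changes every risk by at most $\eta$.  With the likelihoods $F_j$ of model $i$, the Bayes risk is $1-a_i$, and a partition into cells $C$ has, under its best naming, probability of success
\[
\frac1M\sum_C\max_vU_{iv}(C)=a_i\sum_C\max_vU(C\cap B_{iv}).
\]
For a fixed cell, let $B_1,\dots,B_k$ be the maximizing slabs in the $k$ directions.  Bonferroni's inequality gives
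\[
\sum_iU(C\cap B_i)\leq U(C)+\sum_{i<i'}U(B_i\cap B_{i'})=U(C)+\sum_{i<i'}\frac1{n_in_{i'}} .
\]
Summing over at most $L$ cells and averaging over $Q$ yields \eqref{eqn:converse}.
\end{IEEEproof}

First fix $k$, take all $n_i$ equal, and let $M\to\infty$ and $\eta\to0$.  In every model $R^\ast\to1-1/k$, while \eqref{eqn:converse} forces $\RB(Q)\geq1-1/k^2-o(1)$ in at least one of them.  This matches \eqref{eqn:CH}, and it remains true with $o(M^2)$ levels in place of $M$.  For instance, with $k=2$ and $M=L=1000$, every quantizer has risk at least $0.749-\eta$ in one of the two models, and Theorem~\ref{thm:main} guarantees at most $0.75+\eta$ in both.  The case $k=2$ and \eqref{eqn:mainBayes} show that the minimax regret of $M$-level quantizers has supremum exactly $1/4$ over all $M$ and all contaminated distributions.  These models also share the mixture $\bar P=U$, and choosing uniformly among the $k$ hypotheses whose slab contains $Y$ is a balanced rule with risk at most $1-1/k+\eta$.  Theorem~\ref{thm:balanced} is therefore sharp at the same values.

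Next suppose that a continuous function $\rho(r)\leq2r-r^2$ could replace \eqref{eqn:CH} in \eqref{eqn:mainBayes} for all $M$.  Taking $k=2$ and $a_1\to a\in(0,1)$ in \eqref{eqn:converse} gives
\[
\frac{1-\rho(1-a)}{a}+\frac{1-\rho(a)}{1-a}\leq1 .
\]
The two terms are at least $a$ and $1-a$ respectively, so equality holds in both and $\rho(r)=2r-r^2$ for all $r$.

The example also explains the restriction on the priors.  With all $n_i$ equal, place a uniform prior on the first $n_1$ hypotheses, one for each slab.  The Bayes risk is then at most $\eta$, but the same calculation shows that every $M$-level quantizer has risk at least $1-1/k-\eta-o(1)$ in some model.  Hence no nontrivial bound in terms of $R^\ast$ alone holds for all priors.

The second example concerns Corollary~\ref{cor:margin}.  Let $M=N=3$ and $0<\gamma\leq1/4$.  Let $J$ be the cyclic shift matrix and $\mathbf{1}$ the all-ones matrix.  Writing the likelihoods as rows, consider
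\begin{align*}
\Pi^+&=\tfrac{1+\gamma}2I+\tfrac{1-\gamma}2J, & P^+&=(1-3\gamma)(I+\gamma J-\gamma J^2)+\gamma\mathbf{1},\\
\Pi^-&=\tfrac{1+\gamma}2I+\tfrac{1-\gamma}2J^2, & P^-&=(1-3\gamma)(\gamma I+J-\gamma J^2)+\gamma\mathbf{1}.
\end{align*}
All four matrices are stochastic, and $\Pi^\pm$ are invertible with margin $\gamma$.  Both products $\Pi^\pm P^\pm$ equal
\[
\tfrac{1-3\gamma}2\bigl((1+\gamma^2)(I+J)-2\gamma^2J^2\bigr)+\gamma\mathbf{1},
\]
and both models have $R^\ast\leq2\gamma$.  The entries of $P^++P^-$ are $1-3\gamma^2$ and $6\gamma^2$, which are at most $1$.  The risks of any rule in the two models therefore sum to at least $1$, so one of them is at least $1/2\geq R^\ast/(4\gamma)$.  The order $1/\gamma$ in Corollary~\ref{cor:margin} cannot be improved.

Ignoring the contamination gives no comparable guarantee.  Take three likelihoods with disjoint supports, and let $\Pi$ have rows $(0.5,0.45,0.05)$, $(0.3,0.4,0.3)$, and $(0,0,1)$.  This matrix is invertible with margin $0.05$.  Maximizing the contaminated likelihood always errs under the second hypothesis and has risk $1/3$, whereas the rule of Corollary~\ref{cor:margin} has risk $0$.

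\section{Conclusion}
\label{sec:conclusion}

We have bounded the cost of unknown invertible contamination for any number of equiprobable hypotheses, without irreducibility, anchor points, or limits on the noise rates.  On a finite alphabet, the contaminated likelihoods determine a random $M$-level quantizer whose Bayes risk obeys the Cover--Hart bound in every feasible model, and the bound can be approached in polynomial time.  Among guarantees for quantizers that do not depend on $M$, it cannot be uniformly improved, and it gives a worst-case minimax regret of exactly $1/4$.  Two questions remain open.  One is whether \eqref{eqn:CH} holds with distinct names in the absence of the extra assumptions of Theorem~\ref{thm:balanced}.  The other is the best guarantee at a single known value of $R^\ast$ that is not of the form $1-1/k$.

\end{document}
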